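# Multi-user Communication Networks of Unbounded Size: When Is the Optimal Allocation Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large wireless networks reuse their channels: two users collide only if they are neighbors in an interference graph. We ask when users with unknown, user-dependent rewards can learn the system-wide optimal allocation at a cost per user that does not depend on the size of the network. For every deployment in the plane with bounded density and range, we give an algorithm with regret $\tilde O(\sqrt T)$ per user. Up to logarithmic factors, this is the best dependence on $T$ available even to a central controller. The users are anonymous, know neither the graph nor its size, and coordinate only through collisions, all of which are charged to the regret. We then determine where size-independent learning is possible at all. With three or more channels, a hereditary family of bounded-degree graphs admits sublinear per-user regret if and only if it is hyperfinite. The positive direction needs no collision sensing. The negative direction holds even with shared randomness and unlimited free messages between neighbors.

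## I. Introduction

Users of a cognitive radio network must learn which channels serve them well while staying out of each other's way. Avner and Mannor [1] studied this problem when the number of users is unknown and a channel's quality differs from user to user. They argued that reaching the system-wide optimum takes too much information exchange, and aimed for a stable configuration instead. We determine in which networks the optimum really has to be given up.

### A. Spatial reuse

The reason given in [1] for user-dependent rewards is that users may be far apart. Distant users can also share a channel, so a large network is described by an interference graph. Such a network may have a handful of channels and more users than time slots. A useful guarantee must then be independent of the number of users $N$, even though the optimal allocation depends on all of them.

### B. Multi-user bandits

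Most of the multi-armed bandit (MAB) literature on this problem assumes that every two users interfere; see [2] for a survey. In that case the optimal assignment can be learned with polylogarithmic regret, by auctions [3], payoff-based dynamics [4], or signalling through collisions [5]–[7]. With common rewards, square-root regret is now known even against an adversary and without sensing [8]. These methods coordinate all users together, and their overhead grows with $N$. The same holds for [9], where conflicts are between nearby actions.

The work closest to ours is that of Zhou et al. [10], on unit disk interference graphs with user-dependent rewards. It assumes a control channel and compares with a constant-factor approximation of the optimum. Its regret bound has order $T^{5/6}$, with a per-user coefficient polynomial in $N$. A central controller achieves $\tilde O(\sqrt{KT})$ per user on any graph with $K$ channels [11]. We know of no earlier decentralized bound against the exact optimum that is sublinear in $T$ uniformly in $N$.

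### C. Local algorithms

Hyperfinite graphs [12] are those that fall into bounded pieces when a small fraction of the vertices is removed. When inputs are known and messages are free, they admit local approximation schemes [13]–[15]. A related condition gives centralized approximation schemes for constraint satisfaction [16]. The classical lower bounds for local algorithms concern specially chosen graphs [17], [18]. A characterization needs hard instances inside every non-hyperfinite family. Ours use the idea, due to Kun [19] after Gaboriau and Lyons [20], of extracting large girth from expansion by sampling walks.

### D. Our contribution

- **The optimal rate in the plane (Theorem 1).** If balls of radius $r$ contain $O(r^d)$ users, where $d\ge2$, then per-user regret $\tilde O(T^{1-1/d})$ is achievable for every $N$. For $d=2$ the exponent is optimal.
- **A characterization (Theorem 2).** For $K\ge3$, a hereditary bounded-degree family admits per-user regret $o(T)$ exactly when it is hyperfinite. Otherwise the worst-case regret is at least $cT$ for every $T$.

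Section II gives the model. Sections III and IV present and analyze the algorithm for polynomial growth. Sections V and VI treat general networks, and Section VII discusses what remains open. The lemmas are proved in the appendices.

## II. Model and Formulation

### A. System

There are $K$ channels and a finite interference graph $G=(V,E)$ on $N$ users, with degrees at most $\Delta$. We write $B(v,r)$ for the ball of radius $r$ around $v$, and $S^+$ for a set $S$ together with its neighbors.

In every slot each user either transmits on one channel or stays silent. She *collides* if a neighbor transmits on the same channel, and then earns zero. Otherwise user $v$ on channel $k$ earns a reward in $[0,1]$, drawn independently from a fixed distribution with mean $\mu_{v,k}$. Silence earns zero.

### B. Users

All users are present from the first slot and run the same algorithm with private randomness. They know $K$, $\Delta$ and the horizon $T$, but not $G$, $N$ or the means. A transmitting user observes her reward and whether she collided. This is less than the wideband sensing of [1]. Local computation is unrestricted.

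### C. Performance measures

A *configuration* assigns each user a channel or silence, with no two neighbors on the same channel. We identify it with its set of (user, channel) pairs and write
$$\mu(x)=\sum_{e\in x}\mu_e,\qquad \mathrm{OPT}=\max_x\mu(x),\qquad \mathrm{gap}(x)=\mathrm{OPT}-\mu(x).$$
The *per-user regret* is
$$R_T=\frac1N\Big(T\cdot\mathrm{OPT}-\mathbb E[\text{total reward in slots }1,\dots,T]\Big).$$
The successful transmissions in a slot form a configuration. Hence each slot contributes between $0$ and $1$ to $R_T$.

**Definition 1.** $\mathcal G_{C,d}$ is the family of graphs with $|B(v,r)|\le Cr^d$ for all $v$ and all $r\ge1$. Here $C\ge2$ is an integer, and we take $\Delta=C$.

For example, place users in the plane with at most $c$ in each unit square, and allow interference only within distance one. The graph then belongs to $\mathcal G_{9c,2}$, whichever edges are removed by obstacles.

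**Definition 2.** Let $\varphi_G(s)$ be the smallest fraction of users whose removal leaves components of at most $s$ users. A family $\mathcal G$ is *hyperfinite* if $\sup_{G\in\mathcal G}\varphi_G(s)\to0$ as $s\to\infty$. It is *hereditary* if it is closed under removing users.

Bounded-degree planar graphs and the families $\mathcal G_{C,d}$ are hyperfinite. Families containing arbitrarily large expanders are not.

### D. Limited coordination

Collisions can carry bits [5]. A superimposed code [21] lets all neighborhoods use them at once.

**Lemma 1.** Suppose that users hold labels in $\{1,\dots,M\}$, where $M\ge\Delta+2$, and that labels are distinct within distance two. Each of the following takes one *frame* of $F=O(\Delta^3\log M)$ slots.

1. Every user learns her neighbors' labels.
2. After this, every participating user broadcasts one bit. A participant decodes all her participating neighbors, provided that her other neighbors are silent.
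3. Also after item 1, every user obtains a collision-free sample of a given channel, in a slot she knows in advance.

A user's transmissions within a frame depend only on her label and her bit.

### E. Goal

We seek bounds on $R_T$ that hold for all reward distributions and all graphs in a family, with no dependence on $N$.

## III. CC-MAB Algorithm

The Coordinated Cells algorithm (CC-MAB) is designed for $\mathcal G_{C,d}$, with $C$ and $d\ge2$ known. In Sections III and IV, $\tilde O$ hides a polynomial in $C$, $K$ and $\log T$ that depends only on $d$.

### A. Algorithm outline

Put $\kappa=\lceil(d+2)\log_2T\rceil$ and $M=\lceil C^2T^{2d+1}\rceil$. Each user draws a uniform label, learns her neighbors' labels, and sets her estimates $\hat\mu_{v,k}$ to zero. A user who ever decodes inconsistent data falls silent. Epoch $j=1,2,\dots$ has scale $L=2^j$ and three stages of fixed duration.

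**1) Forming cells.** We use random shifts as in [22]. Let $r=\kappa L$. Each user $u$ draws an integer $\delta_u\ge 0$ with $\mathbb P\{\delta_u\ge t\}=(1-1/L)^t$, and truncates it at $r$. The *score* of $u$ at $v$ is $\delta_u-\mathrm{dist}(u,v)$. The *center* of $v$ is the user with the highest score at $v$, with ties going to the larger label.

Centers are found in $r$ rounds of forwarding the best (score, label) pair. A user who is not her own center takes as parent a neighbor with the same center and a score larger by one.

A user *retires* for this epoch if she or one of her ancestors has a neighbor with a different center. This is determined in $O(r)$ further rounds. The remaining users with a common center form a *cell*. Each cell has a rooted spanning tree of depth at most $r$, and no edge joins two cells.

**2) Planning.** Each cell computes $L$ configurations $x^1,\dots,x^L$ of its users. Let $n_e^i$ be the number of configurations among the first $i$ that contain the pair $e$. Then $x^i$ maximizes
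$$\sum_{e\in x}\Big(\hat\mu_e+\frac1{1+n_e^{i-1}}\Big).\tag{1}$$
Ties are broken lexicographically, with users ordered by label. We also write $x^i$ for the union over all cells, in which retired users are silent. Each user learns her own $L$ actions, which we call her *itinerary*.

**3) Playing and learning.** The users play the sequence $x^1,\dots,x^L$ a total of $L$ times. Then all users take $L$ samples of each channel by Lemma 1. With $n_e=n_e^L$, pair $e$ has received $(1+n_e)L$ samples in this stage. Their average, rounded down to a multiple of $1/L$, is the new $\hat\mu_e$.

### B. Coordination protocol

The difficulty lies in the second stage. When $d=2$, a cell has about $L^2$ users, so its plan has about $L^3$ bits. An epoch may last only about $L^2$ slots, so the root cannot send the whole plan. Moreover, an average user can afford to lose only about $L$ slots. We meet both limits by sending itineraries only to separators. The users between separators recompute the rest.

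**Super-frames.** A *record* is a string of $\tilde O(1)$ bits about one user. A *packet* has $b=\tilde O(L)$ bits, where $b$ is a multiple of $L$. It has room for $\Delta L$ records, a route of $r+1$ labels, and $KL$ further bits.

A super-frame consists of two control frames and a data part of $b$ frames. In the first control frame, the users who will send a packet announce themselves. In the second, the senders and their neighbors do so. During the data part:

- senders and their neighbors apply Lemma 1, with non-senders broadcasting zeros;
- all other users within distance two of a sender are silent;
- everyone else cycles through the previous epoch's plan, according to the clock.

The plan preceding epoch 1 is silence. A packet thus reaches the sender's neighbors, and it disturbs at most $1+\Delta^2$ users for $bF$ slots.

**Nested pieces.** Let $\ell_h=L/2^h$. The cell is the piece of level $0$. In each piece $P$ of level $h<j$, choose a set $Z(P)\subseteq P$ with
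$$|Z(P)|\le |P|/\ell_{h+1},\tag{2}$$
such that every component of $P\setminus Z(P)$ has a rooted spanning tree of depth at most $\kappa\ell_{h+1}$. These components are the pieces of level $h+1$. At level $j-1$ take $Z(P)=P$.

The root of the cell gathers its users' adjacency lists and computes this hierarchy. She tells each user her parent and depth in every piece that contains her.

**Serving the users.** For $h=0,\dots,j-1$, all pieces $P$ of level $h$ perform the following steps in parallel.

1. The root of $P$ gathers each member's label, neighbors, parent, estimates and membership in $Z(P)$.
2. Each member with an already *served* neighbor sends the root one packet. It lists, for each $i$, the channels that her served neighbors use in $x^i$.
3. The root computes $x^1,\dots,x^L$ on $P$ and sends each member of $Z(P)$ her itinerary.
4. The members of $Z(P)$ broadcast their itineraries and are now served.

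## IV. Analysis of CC-MAB

**Theorem 1.** For every $d\ge2$ there is a polynomial $p_d$ such that, on every $G\in\mathcal G_{C,d}$ and for all reward distributions, CC-MAB satisfies
$$R_T\le p_d(C,K,\log T)\;T^{1-1/d}.$$
In particular, $R_T=\tilde O(\sqrt T)$ for deployments in the plane, whatever the number of users.

We pad planning to at least $L^{d-1}$ super-frames, so that an epoch lasts at least $L^d$ slots. Every epoch that starts by time $T$ then has $L\le2T^{1/d}$. Since $R_T\le T$, we may assume $T$ is large enough that $C\le T$ and $2r+4\le T$ in all these epochs. A ball of radius at most $T$ then has at most $T^{d+1}$ users.

The next three lemmas assume fixed labels that are distinct within distance $T$.

### A. Cells and coordination

**Lemma 2.** Each user retires with probability at most $4/L$.

**Lemma 3.** The nested pieces exist, and the protocol delivers the itineraries defined by (1). It takes $\tilde O(L^{d-1})$ super-frames and $\tilde O(N)$ packet transmissions in the whole network.

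### B. Learning

The bonus in (1) makes every nearly optimal configuration well sampled on aggregate. We use it in an induction modelled on those for contextual bandits in [23], [24]. No confidence event holds throughout a network of unbounded size, so errors are carried as additive random terms.

**Lemma 4.** The average gap $D_j=\frac1L\sum_{i=1}^L\mathrm{gap}(x^i)$ of the plan of epoch $j$ satisfies $\mathbb E D_j\le64jNK/L$.

### C. Proof of Theorem 1

*1) Labels.* Call a user bad if someone else within distance $T$ has her label. Relabel the bad users one at a time so that labels become distinct within distance $T$. This is possible because $M>CT^d$. Run the algorithm with the new labels and with all other randomness unchanged.

Influence travels one hop per slot. Hence $v$ earns the same rewards in both runs unless $B(v,T)$ contains a bad user. That has probability at most $(CT^d)^2/M\le1/T$. The two regrets differ by at most $1$, and it suffices to analyze the relabelled run.

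*2) One epoch.* Put $D_0=\mathrm{OPT}\le N$. The expected loss of the whole network in epoch $j$ is bounded as follows.

| Source of loss | Bound |
|---|---|
| Forming cells | $N\cdot\tilde O(L)$ |
| Control frames | $N\cdot\tilde O(L^{d-1})$ |
| Previous plan, during data parts | $\tilde O(L^d)\,\mathbb ED_{j-1}=\tilde O(NL^{d-1})$ |
| Users disturbed by packets | $\tilde O(N)(1+\Delta^2)bF=\tilde O(NL)$ |
| Playing the new plan | $L^2\,\mathbb ED_j=\tilde O(NL)$ |
| Sampling frames | $NKLF$ |

The third and fourth rows together cover the data parts. Indeed, a user at distance at least three from all senders has no signalling neighbor, so she earns what the previous plan gives her.

*3) Summing.* Since $d\ge2$, an epoch costs $\tilde O(L^{d-1})$ per user. Completing the last epoch can only increase the regret. Summing over $L=2^j\le2T^{1/d}$ and adding the initial frame proves the theorem. ∎

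Restarting at powers of two removes the need to know $T$.

### D. Tightness

A single user already has regret $\Omega(\sqrt{KT})$ when $T\ge K\ge2$ [25]. The exponent for $d=2$ is therefore optimal. For large $d$, the exponent must approach one under a non-uniform gap form of the exponential time hypothesis, although the users' computation is unrestricted. No other result depends on this hypothesis.

**Proposition 1.** Suppose that for some $\eta>0$ and all large $n$, no circuit of size $2^{\eta n}$ estimates the independence number of every $n$-vertex graph of maximum degree three to within $\eta n$. Fix $K$, $d\ge2$ and $C\ge2^{d+1}$. Then every algorithm has worst-case regret $\Omega(T^{1-1/(d-1)})$ on $\mathcal G_{C,d}$.

*Proof.* Let $n=\lceil2T/\eta\rceil$, and let $\ell$ be the least even integer with $\ell^{d-1}\ge n$. Take an $n$-vertex graph of maximum degree three, with $q$ edges and independence number $\alpha$. Insert $\ell$ new vertices into every edge.

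The result has $N\le2n\ell\le2\ell^d$ vertices, and its balls of radius $t\le\ell/2$ have at most $3t+1$ vertices. It therefore lies in $\mathcal G_{C,d}$. Let channel 1 pay one and the others pay zero, so that $\mathrm{OPT}=\alpha+q\ell/2$.

If $R_T\le\eta T/(4\ell)$ on all these instances, the expected reward per slot determines $\alpha$ to within $\eta n/2$. With her coins fixed, a user's policy is a table of at most $2^T$ entries, indexed by her collision history. By Hoeffding's inequality and a union bound, some $\mathrm{poly}(n)$ choices of all the coins estimate the expected reward to within $\eta n/2$ on every graph. Simulating them gives a circuit of size $\mathrm{poly}(n)2^T<2^{\eta n}$ for large $T$, a contradiction. ∎

## V. LS-MAB Algorithm

The Local Search algorithm (LS-MAB) needs no growth bound. It replaces the pairwise swaps of [1] by moves on connected sets of at most $s$ users, where $s\ge2$. The link between such moves and separators is familiar from geometric approximation [26].

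The *move on $S$* silences $S^+$ and then gives $S$ its best configuration under $\hat\mu$. Its *gain* is the resulting change in $\hat\mu(x)$. Put $\beta=(\Delta+1)^{-(2s+1)}$.

1. Draw uniform labels from $\{1,\dots,M\}$ and learn the neighbors' labels. The value of $M$ is chosen in Section VI.
2. Take $s^2$ samples of each channel. Round the averages down to multiples of $1/s$ to obtain $\hat\mu$.
3. Start from the silent configuration and perform $\lceil(3/\beta)\ln s\rceil$ iterations. In each, every user volunteers with probability $\beta$. A volunteer with no other volunteer within distance $2s+1$ finds the best move on a connected set of at most $s$ users that contains her. She applies it if its gain is positive.
4. Play the resulting configuration forever.

Simultaneous moves affect disjoint, non-adjacent sets, so their gains add. An iteration takes $O(s)$ rounds of exchanging messages by Lemma 1.

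## VI. Analysis of General Networks

**Theorem 2.** Let $\mathcal G$ be a hereditary family of graphs with degrees at most $\Delta$.

**(a)** If $\mathcal G$ is hyperfinite, then $R_T=o(T)$ is achievable uniformly over $\mathcal G$ and all reward distributions. One algorithm, given only $K$, $\Delta$ and $T$, achieves this for all such families. It observes only rewards, and not collisions.

**(b)** If $\mathcal G$ is not hyperfinite and $K\ge3$, there is $c>0$ with the following property. For every $T$ there is $G\in\mathcal G$ on which every algorithm has $R_T\ge cT$ for some deterministic rewards. This holds even if users have identifiers, know $G$ and their own means, share randomness, and exchange arbitrary free messages with their neighbors in every slot.

### A. Proof of part (a)

*1) The search.* First assume that collisions are observed and that labels are distinct within distance $4s+2$. Define the potential $\Phi=\max_y\hat\mu(y)-\hat\mu(x)$, where $x$ is the current configuration. Let $Z$ be a set of $\varphi_G(s)N$ users whose removal leaves components $S_1,S_2,\dots$ of size at most $s$.

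The best configurations of the $S_i$ have total estimated value at least $\max_y\hat\mu(y)-|Z|$. The values of $x$ on the sets $S_i^+$ sum to at most $\hat\mu(x)+\Delta|Z|$. So the gains of the moves on the $S_i$ sum to at least $\Phi-(\Delta+1)|Z|$.

Fix one user in each $S_i$. She is an isolated volunteer with probability at least $\beta(1-\beta)^{1/\beta-1}\ge\beta/3$. Hence the potential $\Phi'$ after an iteration satisfies
$$\mathbb E[\Phi'\mid x,\hat\mu]-(\Delta+1)|Z|\le(1-\beta/3)\big(\Phi-(\Delta+1)|Z|\big).$$
Initially $\Phi\le N$. Also $\mathrm{gap}(x)\le\Phi+\sum_e|\hat\mu_e-\mu_e|$ and $\mathbb E|\hat\mu_e-\mu_e|\le2/s$. The final configuration therefore has
$$\mathbb E\,\mathrm{gap}(x)\le(\Delta+1)|Z|+(2K+1)N/s.$$

*2) Labels.* The number $q$ of message rounds, counting steps 1 and 2 as one round each, does not depend on $M$. A user's transmissions in a round are fixed when it starts, so influence travels one hop per round. Choose $M$ so large that, with probability at least $1-1/s$, no user in $B(v,q+1)$ shares her label with another within distance $4s+2$. Relabelling as in Section IV-C shows that random labels cost at most $N/s$ more per slot.

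*3) Removing collision sensing.* We use repetition, as in [27]. Let $\eta=1/(9sK(\Delta+1))$. For $w$ preliminary slots, every user transmits with probability $1/(\Delta+1)$ on a uniform channel. She stays if her average reward is at least $2\eta$, and otherwise falls silent for good.

A user whose best mean is at least $1/s$ has expected reward at least $3\eta$ per slot. So, with probability tending to one as $w\to\infty$, such a user stays, and a user whose best mean is below $\eta$ leaves. For large $w$, departures reduce OPT by at most $2N/s$ in expectation. The set $Z$ still separates those who stay.

These users run LS-MAB, repeating each signalling slot $w$ times on each channel. A listener reports a collision if she sees no positive reward. If her best mean is at least $\eta$, she errs with probability at most $(1-\eta)^w$. The number of reports per user, and the distance over which an error spreads, do not depend on $w$. For large $w$, errors therefore cost at most $N/s$ per slot.

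*4) Combining the bounds.* The setup lasts $T_s$ slots, where $T_s$ depends only on $s$, $K$ and $\Delta$. We have shown that
$$R_T\le T_s+\big((\Delta+1)\varphi_G(s)+(2K+5)/s\big)T.$$
Take the largest $s\le T$ with $T_s\le\sqrt T$, which exists for large $T$. It tends to infinity with $T$, and part (a) follows. ∎

### B. Proof of part (b)

Two users *touch* if they are equal or adjacent. A *walk* is a sequence of users in which consecutive ones touch. The first lemma finds a well separated system of walks, with many cycles but no short ones, in any non-hyperfinite family.

**Lemma 5.** Let $\mathcal G$ be as in part (b). There is a multiple $m$ of $20$ such that the following holds for every $g\ge20$, with $\theta=m/20$. There are $G\in\mathcal G$ and a nonempty simple graph $H$ on a subset of its users, with all degrees two or three, girth greater than $g$, and $|E(H)|\ge\frac76|V(H)|$. Each edge $xy$ of $H$ has a walk of $m$ steps in $G$ from $x$ to $y$, and:

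- **(S1)** Positions $i,i'$ of one walk touch only if $|i-i'|\le\theta$.
- **(S2)** Positions $i,i'$ of two walks with a common end, counted from that end, touch only if $i+i'\le\theta$.
- **(S3)** Walks with no common end do not touch.

The *conflict graph* has the (user, channel) pairs as vertices. Two pairs are adjacent if they have the same user, or adjacent users and the same channel. Its independent sets are the configurations. With three channels we can draw $H$ inside it with any prescribed parities.

**Lemma 6.** For every $\sigma\in\{0,1\}^{E(H)}$, the conflict graph has an induced subgraph $J_\sigma$ that is a subdivision of $H$ and involves only users on the walks. The length of the path replacing an edge $e$ depends only on $\sigma_e$ and has parity $\sigma_e$. For each user, her pairs in $J_\sigma$ and their degrees depend on at most one coordinate of $\sigma$.

Apply the lemmas with $g=\max\{20,(\Delta+1)^{2T}\}$, and remove all users who are not on the walks. The graph remains in $\mathcal G$, and $N\le(m+1)|E(H)|$. In instance $\sigma$, a pair of $J_\sigma$ pays one third of its degree in $J_\sigma$. All other pairs pay zero. The value of a configuration is then one third of the number of edges of $J_\sigma$ that it covers. We compare two distributions of $\sigma$.

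*1) Planted parities.* Choose $\chi:V(H)\to\{0,1\}$ uniformly and put $\sigma_{xy}=\chi(x)\oplus\chi(y)$. Then $J_\sigma$ is bipartite, so $\mathrm{OPT}=|E(J_\sigma)|/3$.

*2) Uniform parities.* Let $f(\sigma)$ be the minimum over $\chi$ of the number of edges with $\sigma_{xy}\ne\chi(x)\oplus\chi(y)$. Given a configuration, let $\chi$ indicate which branch vertices of $J_\sigma$ it contains. Membership alternates along any path whose edges are all covered. So each violated edge of $H$ leaves an edge of $J_\sigma$ uncovered, and
$$\mathrm{OPT}\le\big(|E(J_\sigma)|-f(\sigma)\big)/3.$$
The binary entropy of $1/100$ is below $0.081$. For uniform $\sigma$, a union bound over $\chi$ gives
$$\mathbb P\{f(\sigma)\le|E(H)|/100\}\le2^{(6/7+0.081-1)|E(H)|}\le1/2,$$
since $|E(H)|>20$. Thus $\mathbb Ef(\sigma)\ge|E(H)|/200$.

*3) The algorithm earns the same under both.* Fix all private and shared coins. In a slot, information travels one hop by messages and one by collisions. The total reward of $v$ is therefore a function of the means in $B(v,2T)$, and so of a fixed set of at most $g$ coordinates of $\sigma$.

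These coordinates form a forest in $H$, and planted parities are uniform on a forest. Hence the expected total reward is the same under both distributions. So is $\mathbb E|E(J_\sigma)|$, because each single coordinate is uniform under both.

It follows that the expected total regret on planted instances is at least $T|E(H)|/600$. Some instance has
$$R_T\ge\frac{T}{600(m+1)},$$
and $m$ does not depend on $T$. ∎

## VII. Discussion

The concern raised in [1], that optimality is too expensive to coordinate, depends on the geometry of the network. In the plane, coordination costs only logarithmic factors in $T$, however large the network is. In a hereditary bounded-degree family that is not hyperfinite, with at least three channels, no amount of communication between neighbors gives sublinear regret uniformly in $N$.

Our results are theoretical. The factors hidden in Theorem 1 are large, the roots solve weighted independent set problems exactly, and the population is fixed. We do not know the exact exponent for $d>2$, or whether $\tilde O(\sqrt T)$ is achievable in the plane without collision sensing. Theorem 2(b) also needs some condition on $K$. With one channel on a line graph the problem is weighted matching, which has local approximation schemes at every bounded degree [28]. A characterization for $K\le2$ remains open.

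## Appendix A. Proofs of Lemmas from Sections II and IV

### A. Proof of Lemma 1

We use a public table that gives each label one role in each of $F$ slots: listen, talk or idle. For any two distinct labels $a,a'$ and any set of at most $\Delta$ other labels, we require a slot in which $a$ listens, $a'$ talks and the set is idle.

Choose roles independently, with listening and talking each of probability $1/(2\Delta+2)$. A slot meets a given requirement with probability at least $1/(4e(\Delta+1)^2)$. There are at most $(M+1)^{\Delta+2}$ requirements, so a suitable table exists with $F=O(\Delta^3\log M)$.

A user transmits on channel 1 when she listens, and also when she talks and her bit is one.

For item 1, all bits are one. A label $a'$ other than her own belongs to a neighbor of $v$ exactly when $v$ collides in every slot where she listens and $a'$ talks.

For item 2, $v$ reads a neighbor's bit in a slot where she listens, that neighbor talks, and her other neighbors are idle.

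For item 3, users transmit on the given channel only when they listen. Each uses a slot where she listens and all her neighbors are idle. ∎

### B. Proof of Lemma 2

The *margin* at $v$ is the difference between the two highest scores at $v$. If it is at least three, all neighbors of $v$ have her center. Passing to the parent raises the center's score by one and any other score by at most one, so the margin does not decrease. A user with margin at least three therefore does not retire.

The highest score is nonnegative, and users outside $B(v,r+2)$ have scores at most $-3$. We may ignore them. The probability that some shift in this ball is truncated is at most $T^{d+1}e^{-\kappa}\le1/L$.

Consider untruncated shifts in the ball, and fix all but $\delta_u$. Then $u$ wins exactly when $\delta_u\ge t$ for some $t\ge0$. She wins with margin at least three if $\delta_u\ge t+3$. By memorylessness, and summing over $u$, the margin is at least three with probability at least $(1-1/L)^3\ge1-3/L$. ∎

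### C. Proof of Lemma 3

*Existence.* We use ball growing [29] with $\ell=\ell_{h+1}$. In what remains of $P$, grow a ball until its next layer has at most a $1/\ell$ fraction of its size. Make the ball a piece, put that layer in $Z(P)$, and repeat. This gives (2). Since $(1+1/\ell)^\ell\ge2$, every radius is at most $\ell\log_2|P|\le\kappa\ell$.

*Correctness.* Let $u$ be a user of the cell who is outside $P$ and adjacent to it. Let $P'$ be the smallest ancestor of $P$ containing $u$. The children of $P'$ are the components of $P'\setminus Z(P')$, so $u\in Z(P')$. Thus $u$ has already been served.

The restriction of $x^i$ to $P$ is the lexicographically first maximizer of (1) among configurations of $P$ compatible with $x^i$ outside $P$. Otherwise, replacing it would improve $x^i$ in value or in lexicographic order. Step 2 gives the root the compatibility constraints. The counts $n_e^{i-1}$ on $P$ are determined by $x^1,\dots,x^{i-1}$ on $P$. So the root can compute the restrictions in the order $i=1,\dots,L$.

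*Routing.* In a tree of depth at most $r$, any $p$ packets reach the root within $p+r$ super-frames. Order the packets by origin and serial number, and let each user always forward her first one. By induction, packet $i$ leaves any user of depth $t$ on its route by super-frame $r-t+i$. The root can also send $p$ packets in this time, by releasing one per super-frame with its route attached.

*Gathering records.* Process the users from the deepest level upward, with one super-frame per level. Each user pools her own record with those received from her children. She keeps as many bundles of exactly $L$ records as possible and passes the remainder to her parent. The bundles, marked with their holders' labels, are then routed to the root.

For a tree on $n$ users this takes at most $n+nr/L=(1+\kappa)n$ transmissions. It takes at most $2r+n/L=\tilde O(L^{d-1})$ super-frames, because $n\le Cr^d$ and $d\ge2$. The root can return one record to each user at the same cost, by routing reply bundles to the holders and reversing the first pass. This covers the construction of the hierarchy and step 1.

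*Transmissions in steps 2–4.* Pieces of one level are disjoint. By (2), at most $N/\ell_{h+1}$ users are served at level $h$, and at most $2N/\ell_h$ were served earlier. Step 2 therefore creates at most $2\Delta N/\ell_h$ packets, and step 3 at most $2N/\ell_h$. Each travels at most $\kappa\ell_h$ hops. Including step 4, a level uses $\tilde O(N)$ transmissions.

*Time in steps 2–4.* Every piece satisfies
$$|Z(P)|\le C(\kappa\ell_h)^d/\ell_{h+1}\le2C\kappa^dL^{d-1}.$$
This bounds the number of packets of step 3 within one piece. The served neighbors of a piece lie in the separators of its at most $j$ ancestors, so step 2 has at most $\Delta j$ times that bound. Each step can thus be given a fixed duration of $\tilde O(L^{d-1})$ super-frames. There are $j=O(\log T)$ levels. ∎

### D. Proof of Lemma 4

Let $Q_j$ be the number of retired users. For a configuration $y$ of the whole network, put $U(y)=\sum_{e\in y}1/(1+n_e)$.

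Since cells are not adjacent, $x^i$ maximizes (1) over all configurations of the non-retired users. Compare it with the restriction of $y$ to these users, use $n_e^{i-1}\le n_e$, and average over $i$. The bonuses collected by one pair sum to at most $1+\ln L\le2j$. We obtain
$$\hat\mu(y)+U(y)\le\frac1L\sum_{i=1}^L\hat\mu(x^i)+B_j,\qquad B_j=\frac{2jNK}{L}+2Q_j.\tag{3}$$
By Lemma 2, $\mathbb EB_j\le10jNK/L$.

We construct random variables $A_j\ge 0$ such that the estimates used for planning in epoch $j$ satisfy
$$\sum_{e\in y}|\hat\mu_e-\mu_e|\le\tfrac12\mathrm{gap}(y)+A_j\quad\text{for every configuration }y.\tag{4}$$
We can take $A_1=N$. Given (4), apply it to $y$ and to each $x^i$ in (3). This yields
$$\tfrac12D_j+U(y)\le\tfrac32\mathrm{gap}(y)+2A_j+B_j.\tag{5}$$

Let $z_e$ be the error of the new sample average before rounding. The number of samples is fixed before they are drawn, so $\mathbb E[(1+n_e)z_e^2]\le1/(4L)$. By the inequality of arithmetic and geometric means,
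$$|z_e|\le\frac1{8(1+n_e)}+2(1+n_e)z_e^2.$$
The new estimates therefore have total error at most $U(y)/8+\Xi_j$ on $y$, where
$$\Xi_j=\frac NL+2\sum_e(1+n_e)z_e^2,\qquad\mathbb E\,\Xi_j\le\frac{3NK}{2L}.$$
By (5), condition (4) holds in epoch $j+1$ with $A_{j+1}=A_j/4+B_j/8+\Xi_j$.

Put $a_j=2^j\,\mathbb EA_j/(NK)$. Then $a_1\le2$ and $a_{j+1}\le a_j/2+5.5j$, so $a_j\le11j$. Taking an optimal $y$ in (5) gives $\mathbb ED_j\le4\mathbb EA_j+2\mathbb EB_j\le64jNK/L$. ∎

## Appendix B. Proofs of Lemmas from Section VI

### A. Proof of Lemma 5

*Expansion.* There is $h\in(0,1)$ such that for every $s$, some graph in $\mathcal G$ has $\varphi_G(s)>h$. From this graph, repeatedly remove a nonempty set $S$ of at most $s$ vertices that has fewer than $h|S|$ edges to the remaining vertices. If the process exhausted the graph, deleting one end of each such edge would show $\varphi_G(s)\le h$.

So it stops at a nonempty $G\in\mathcal G$ in which every set $S$ of at most $s$ vertices has at least $h|S|$ outgoing edges. Let $n$ be its number of vertices. We take $s=(\Delta+1)^{gm}$, where $m$ will depend only on $h$ and $\Delta$.

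Let $\Lambda$ be the Laplacian of $G$ and put $P=I-\Lambda/(2\Delta)$. This matrix is symmetric, stochastic and positive semidefinite. If $f$ is supported on at most $s$ vertices, then summing over level sets and applying Cauchy–Schwarz gives
$$h\|f\|^2\le\sum_{uv\in E}|f(u)^2-f(v)^2|\le\sqrt{\langle f,\Lambda f\rangle}\,\sqrt{2\Delta}\,\|f\|.$$
Every principal submatrix of $P$ of order at most $s$ thus has norm at most $\rho=1-h^2/(4\Delta^2)$. A walk of $k$ steps from $x$ stays in $B(x,k)$, so
$$P^k(x,y)\le\rho^k\qquad\text{for all }x,y\text{ and }k\le gm.\tag{6}$$

*Sampling.* Let $p=m^{-3}$ and $\nu=pn$. Below, $o(\cdot)$ refers to $m\to\infty$ and is uniform in $G$ and $g$.

Make each vertex a *hub* with probability $p$. Select each walk $(\gamma_0,\dots,\gamma_m)$ with $\gamma_0\ne\gamma_m$ with probability $(100/p)\prod_iP(\gamma_{i-1},\gamma_i)$. All choices are independent. The expected number of selected walks joining two distinct vertices $x,y$, in either direction, is
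$$\lambda_{xy}=(200/p)P^m(x,y).$$
By (6), this and all selection probabilities are at most one for large $m$.

A *link* is a selected walk whose ends are both hubs. The links form a multigraph on the hubs. In expectation there are $\nu$ hubs and $100p\sum_x(1-P^m(x,x))=(100-o(1))\nu$ links.

*Counting defects.* We bound the expected number of defects of four kinds.

- Cycles of length $k$, where $2\le k\le g$, number at most $200^k\operatorname{tr}P^{mk}\le n(200\rho^m)^k$. The sum over $k$ is $o(\nu)$.
- Links violating (S1) number at most $100\nu(m+1)^2(\Delta+1)\rho^\theta=o(\nu)$.
- Pairs of links with exactly one common end that violate (S2) number at most
$$p^3\Big(\frac{200}p\Big)^2\sum_{i+i'>\theta}\ \sum_{a,b\text{ touching}}\ \sum_xP^i(x,a)P^{i'}(x,b).$$
The innermost sum is $P^{i+i'}(a,b)\le\rho^\theta$. The total is at most $200^2\nu(m+1)^2(\Delta+1)\rho^\theta=o(\nu)$.
- Touching pairs of links with no common end number at most $p^4(100/p)^2(m+1)^2(\Delta+1)n=o(\nu)$. Here we used $\sum_xP^i(x,a)=1$ and $pm^2\to0$.

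Delete one link from each defect.

*Degrees.* Given that $x$ is a hub, its original degree is a sum of independent terms, one for each $y\ne x$. Its mean is at most $200$, and its variance is at most $\sum_yp(\lambda_{xy}+\lambda_{xy}^2)\le400$. Its expected excess over $200$ is therefore at most $20$. Deleting excess links removes at most $20\nu$ more in expectation.

At least $(80-o(1))\nu$ links remain in expectation. Fix $m$ so that this exceeds $79\nu$. In some outcome, the number of remaining links exceeds $79$ times the number of hubs. These links form a simple graph with degrees at most $200$.

By Vizing's theorem, its edges split into $201$ matchings. The three largest form a graph with degrees at most three and more than $237/201>7/6$ edges per vertex. Repeatedly deleting vertices of degree at most one preserves the strict inequality $|E|>\frac76|V|$. The process therefore ends at a nonempty graph $H$ with all the required properties. ∎

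### B. Proof of Lemma 6

*Cores.* For $x\in V(H)$, let $C_x$ consist of the users at positions at most $m/4$ from $x$ on the walks that end at $x$. Each core is connected. By (S1)–(S3), distinct cores do not touch.

*Bridges.* For an edge $e=xy$, consider the graph induced by the users of its walk. Let $z_0,\dots,z_q$ be a shortest path in this graph from $C_x^+$ to $C_y^+$. We call it the *bridge* of $e$. It is an induced path.

Count positions from $x$. By (S1) and (S2), users of this walk in $C_x^+$ have positions at most $m/4+\theta$, and those in $C_y^+$ have positions at least $3m/4-\theta$. Adjacent users have positions differing by at most $\theta$. Hence $q\ge(m/2-2\theta)/\theta=8$.

By minimality, the interior of the bridge touches neither core. It follows that $z_0$ is adjacent to $C_x$ but outside it, and likewise for $z_q$ and $C_y$. All users of the bridge are thus at positions more than $m/4$ from both ends. By (S2) and (S3) they touch no other walk, and so no other bridge and no third core.

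*Junctions.* Let $t_1,t_2$ and possibly $t_3$ be the bridge ends adjacent to $C_x$. No two of them touch. Let $Q$ be a shortest path from $t_1$ to $t_2$ with interior in $C_x$, and take its users on channel 1.

If $t_3$ exists, let $Q'$ be a shortest path within $C_x\cup\{t_3\}$ from $t_3$ to the interior of $Q$, and take its users on channel 2. It meets $Q$ only at its last user $z$. If $t_3$ does not exist, let $z$ be any interior user of $Q$.

In the conflict graph these pairs induce a path, or three paths joined at $(z,1)$. We take $(z,1)$ as the branch vertex for $x$. The junction does not depend on $\sigma$.

*Parities.* The junctions give the two ends of a bridge channels $a,b\in\{1,2\}$. Follow the bridge from $(z_0,a)$ to $(z_q,b)$, allowing a change of channel only at $z_2$, $z_4$ and $z_6$. At a change, take both the old and the new pair of that user. No two changes occur at adjacent users, so this gives an induced path in the conflict graph. Its length is $q$ plus the number of changes.

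With three channels we can make zero or three changes when $a=b$, and one or two when $a\ne b$. Choose the number so that the whole path between the branch vertices has parity $\sigma_e$.

The junctions and bridges together induce $J_\sigma$. Only the interior users of the bridge of $e$ are affected by $\sigma_e$, and distinct bridges are disjoint. ∎
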